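# A Short Proof That the Minimally Informative Likelihood Does Not Update the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a prior, the minimally informative likelihood of Yuan (1997) minimizes the Shannon mutual information between the parameter and the data, subject to a bound on the Bayes risk. Take the bound to be one and the loss to be $a_n\sum_{i=1}^n L(x_i,\theta)$, with $L$ non-negative and continuous. Let $\underline r$ be the infimum over $x$ of the prior mean of $L(x,\cdot)$. Yuan's large sample theorem says that the minimal information tends to zero when $na_n\to s$ and $s\underline r<1$.

We give a short, self-contained proof of a stronger statement: the infimum of the information is exactly zero for every $n$ with $na_n\underline r<1$. The proof uses one explicit likelihood and one entropy bound. It needs continuity of $L$ in $x$ only, and it does not assume that a minimizer exists.

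## 1 Introduction

### 1.1 The Problem

When a prior is available but a model for the data is not, Yuan (1997) proposes to use the likelihood that moves the prior least, among those with acceptable Bayes risk. This is the minimally informative likelihood (MIL). The main justification for the name is Theorem 3.1.1 of that thesis. It states that, under the conditions in the abstract, the expected Kullback-Leibler distance between the MIL posterior and the prior vanishes as $n\to\infty$. Our purpose is to prove this theorem simply.

The idea is to place all the data close to one good guess $x_0$ of the parameter. How close they must be can depend on $\theta$, but one radius serves for nearly all $\theta$. The data then reveal only which radius was used, and this carries almost no information.

### 1.2 Formulation

Throughout, $x^n=(x_1,\dots,x_n)$, logarithms are natural, and $0\log(1/0)=0$. We make the following standing assumptions.

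1. The sample space $\mathcal X$ is a Borel subset of $R^k$. Densities are taken with respect to a $\sigma$-finite measure $dx$ that gives positive mass to every ball centered in $\mathcal X$. Lebesgue measure on $R^k$ or on an interval, and counting measure on a countable set, are included.
2. The parameter $\Theta$ has prior distribution $W$, with density $w$.
3. The loss $L(x,\theta)$ is finite, non-negative, measurable, and continuous in $x$ for each $\theta$.
4. With $r(x)=\int L(x,\theta)w(\theta)\,d\theta$, the number $\underline r=\inf_x r(x)$ is finite.

For constants $a_n>0$, put $L_n(x^n,\theta)=a_n\sum_{i=1}^nL(x_i,\theta)$. Let $\mathcal P_n$ be the class of conditional densities $p(x^n|\theta)$ satisfying

$$\int\!\!\int p(x^n|\theta)\,w(\theta)\,L_n(x^n,\theta)\,dx^n d\theta\le 1. \tag{1.2.1}$$

Write $m_p(x^n)=\int p(x^n|\theta)w(\theta)\,d\theta$ for the marginal and $w_p(\theta|x^n)$ for the posterior. By Bayes' rule, the Shannon mutual information is

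$$I_p=E_{m_p}D\big(w_p(\cdot|X^n)\,\|\,w\big)=\int\!\!\int w(\theta)\,p(x^n|\theta)\log\frac{p(x^n|\theta)}{m_p(x^n)}\,dx^n d\theta. \tag{1.2.2}$$

It is non-negative, and it is zero exactly when $X^n$ and $\Theta$ are independent. An MIL is any $p_n^*\in\mathcal P_n$ that minimizes $I_p$.

Yuan assumes that $L$ is continuous in both arguments and that $r(x)<\infty$ for every $x$. His setting is therefore contained in ours.

### 1.3 Two Closed Form Examples

It is tempting to look for a member of $\mathcal P_n$ that does not depend on $\theta$. The first example shows that Yuan's hypotheses on the prior and the loss do not provide one.

**Example 1.3.1.** Take $\mathcal X=R$ with Lebesgue measure, $w(\theta)=e^{-\theta}$ on $(0,\infty)$, $a_n=1/n$, and

$$L(x,\theta)=2|x|\,e^{(1-|x|)\theta}.$$

This loss is jointly continuous, with $r(0)=0$ and $r(x)=2$ for $x\ne0$. Thus $r$ is finite, $s=1$ and $s\underline r=0$. However, every density free of $\theta$ has Bayes risk $2$, and so violates (1.2.1).

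The second example shows that the constant $1$ in the condition $s\underline r<1$ cannot be increased.

**Example 1.3.2.** Let $w$ be $N(0,\sigma^2)$ and $L(x,\theta)=(x-\theta)^2$, so that $\underline r=\sigma^2$. By convexity, (1.2.1) implies $E(\bar X-\Theta)^2\le 1/(na_n)$. Any $Y$ with $E(Y-\Theta)^2\le l$ has mutual information at least $\frac12\log(\sigma^2/l)$ with $\Theta$ (Cover and Thomas, 1991, Chapter 13). Since $\bar X$ is a function of $X^n$, every $p\in\mathcal P_n$ has $I_p\ge\frac12\log(na_n\sigma^2)$. If $s\underline r>1$, this stays away from zero for large $n$.

## 2 Information Theory and Other Background

### 2.1 The Rate Distortion Function

Minimizing (1.2.2) under (1.2.1) is a rate distortion problem. It is classical that the rate is zero once the permitted distortion can be met by a constant reproduction; see Shannon (1959) and Berger (1971). Dembo and Kontoyiannis (2001, Proposition 1(iii)) state this for a finite reproduction alphabet, and a version appears as Proposition 3.1(ii) of Yuan (1997).

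That fact is the starting point of our proof. It is not enough by itself, because a point mass has no Lebesgue density, and in Example 1.3.1 no fixed density can replace it.

We close the gap with two other standard devices. One is to bound a mutual information by the entropy of a discrete intermediate variable, as is done, for instance, after Assumption 2 of Zou et al. (2026). The other is to choose exceptional sets of geometrically decreasing probability, as in the usual proof of Egorov's theorem.

### 2.2 Comparison with Yuan's Proof

Like Yuan, we bound the minimal information by that of a convenient member of $\mathcal P_n$. His choice is proportional to $e^{-L_n(x^n,\theta)}\prod_i q(x_i)$, for a density $q$ with $s\int q(x)r(x)\,dx<1$. Membership in $\mathcal P_n$ for large $n$ takes three applications of dominated convergence. The information is then split into three terms. Two cancel in the limit, by the strong law of large numbers and further dominated convergence, and the third is shown to be non-positive. The existence of $q$ also requires an argument, since there is no such $q$ in Example 1.3.1.

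The proof below works at a fixed $n$ and needs none of these limit arguments. A journal account of the MIL is Yuan and Clarke (1999). We have not consulted its text, and our comparison is with the thesis.

## 3 Main Result

### 3.1 The Minimal Information Is Zero

Part (ii) of the following theorem contains Theorem 3.1.1 of Yuan (1997).

**Theorem 3.1.** Assume conditions 1–4 of Section 1.2.

(i) If $na_n\underline r<1$, then $\inf_{p\in\mathcal P_n}I_p=0$. This remains true if the infimum is restricted to likelihoods under which $X_1,\dots,X_n$ are *iid* given $\theta$.

(ii) If $na_n\to s$ and $s\underline r<1$, then for all sufficiently large $n$, every MIL $p_n^*$ satisfies

$$E_{m_{p_n^*}}D\big(w_{p_n^*}(\cdot|X^n)\,\|\,w\big)=0.$$

**Proof:** (i) Choose $x_0\in\mathcal X$ and $\eta>0$ with $na_n\big(r(x_0)+\eta\big)\le1$, and fix $0<\epsilon<1$.

**Step 1: A member of $\mathcal P_n$.** Let $B_\delta=\{x\in\mathcal X:|x-x_0|<\delta\}$ and

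$$A_\delta=\{\theta:\ L(x,\theta)\le L(x_0,\theta)+\eta\ \text{ for all } x\in B_\delta\}.$$

By continuity in $x$, the set $A_\delta$ is measurable, since countably many $x$ suffice to define it. By continuity again, $A_\delta$ increases to the whole parameter space as $\delta\downarrow0$. So we can choose $\delta_j\downarrow0$ with

$$W(A_{\delta_j}^c)\le\epsilon^{2j},\qquad j=1,2,\dots \tag{3.1.1}$$

Let $J(\theta)$ be the least $j$ with $\theta\in A_{\delta_j}$. Let $u_j$ be any probability density vanishing outside $B_{\delta_j}$, and set

$$p(x^n|\theta)=\prod_{i=1}^n u_{J(\theta)}(x_i).$$

Wherever this density is positive, $L_n(x^n,\theta)\le na_n\big(L(x_0,\theta)+\eta\big)$. Hence its Bayes risk is at most $na_n\big(r(x_0)+\eta\big)\le1$, and $p\in\mathcal P_n$.

**Step 2: Its information.** Put $\pi_j=W(J=j)$. Then

$$m_p(x^n)=\sum_j\pi_j\prod_{i=1}^n u_j(x_i)\ \ge\ \pi_{J(\theta)}\,p(x^n|\theta),$$

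so (1.2.2) gives $I_p\le\sum_j\pi_j\log(1/\pi_j)$. By (3.1.1), $1-\pi_1\le\epsilon^2$ and $\pi_{j+1}\le\epsilon^{2j}$ for $j\ge1$. Use $t\log(1/t)\le1-t$ on the first term of the sum and $t\log(1/t)\le\sqrt t$ on the others. This gives

$$0\le I_p\le\epsilon^2+\sum_{j\ge1}\epsilon^{j}=\epsilon^2+\frac{\epsilon}{1-\epsilon}.$$

Since $\epsilon$ is arbitrary, (i) follows.

(ii) For all large $n$ we have $na_n\underline r<1$. An MIL attains the infimum, which is zero by (i). □

**Comment:** For these $n$, the MIL posterior equals the prior for $m_{p_n^*}$-almost every sample.

### 3.2 Remarks

None of the following remarks is used in the proof.

**Remark 1.** If point masses are admitted as likelihoods, or if $r$ is continuous, the classical argument of Section 2.1 already proves the theorem. One takes every $X_i$ equal to $x_0$, or draws them from a fixed density on a ball where $na_nr\le1$. The index $J$ is what lets the proof cover the stated hypotheses, which assume neither.

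**Remark 2.** The infimum in (i) need not be attained. In Example 1.3.1 a minimizer would have zero information, so $X^n$ would be independent of $\Theta$ and the Bayes risk would be $2$. Thus Yuan's statement tacitly assumes that the MIL exists, while (i) holds in either case. Other examples of non-attainment are given by Zou et al. (2026).

**Remark 3.** Yuan also describes the MIL by the equations of Blahut (1972):

$$p^*(x^n|\theta)=\frac{m^*(x^n)e^{-\lambda L_n(x^n,\theta)}}{Z(\theta)},\qquad \int\frac{e^{-\lambda L_n(x^n,\theta)}}{Z(\theta)}\,w(\theta)\,d\theta\le1\ \text{ for all }x^n.$$

Here $m^*$ is a probability density, $Z(\theta)\in(0,1]$ is the normalizing constant, and equality holds where $m^*>0$. Also $\lambda\ge0$, with equality in (1.2.1) if $\lambda>0$.

If these equations are taken as the definition of the MIL, the conclusion follows from the usual duality calculation. The marginal of $p^*$ is $m^*$, so $I_{p^*}=-\lambda-E\log Z(\Theta)$. Jensen's inequality, applied to the second equation at $x^n=(x_0,\dots,x_0)$, gives $-E\log Z(\Theta)\le\lambda na_nr(x_0)$. Hence

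$$0\le I_{p^*}\le\lambda\big(na_nr(x_0)-1\big).$$

When $na_nr(x_0)<1$, this forces $\lambda=0$ and $I_{p^*}=0$.

## 4 Discussion

Yuan (1997, Section 1.5) takes the large sample theorem as a sign of strong dependence among the coordinates of the MIL, and raises the problem of minimizing under an independence constraint. Theorem 3.1(i) shows that, when $na_n\underline r<1$, the infimum is zero with or without that constraint. In this range the information vanishes because the risk bound is loose enough to be met by a fixed guess. Neither dependence nor a large sample is needed.

We have not treated the boundary case $s\underline r=1$, which Yuan's theorem also excludes, or the separate results of the thesis on the behavior of the MIL as $\lambda$ varies.

## References

[1] Berger, T. (1971). *Rate Distortion Theory: A Mathematical Basis for Data Compression.* Prentice-Hall, Englewood Cliffs, NJ.

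[2] Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 18, 460–473.

[3] Cover, T. M. and Thomas, J. A. (1991). *Elements of Information Theory.* Wiley, New York.

[4] Dembo, A. and Kontoyiannis, I. (2001). Critical behavior in lossy source coding. *IEEE Trans. Inform. Theory*, 47, 1230–1236. arXiv:math/0009018.

[5] Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 142–163.

[6] Yuan, A. (1997). *A Minimally Informative Likelihood Approach to Bayesian Inference and Decision Analysis.* Ph.D. Thesis, Department of Statistics, University of British Columbia.

[7] Yuan, A. and Clarke, B. S. (1999). An information criterion for likelihood selection. *IEEE Trans. Inform. Theory*, 45, 562–571.

[8] Zou, J., Fan, L., Gao, J. and Wang, J. (2026). Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets. arXiv:2601.07246.
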